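# Minimax estimation of Poisson means under quadratic loss: sharp limits for affine estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how close affine estimators come to being minimax for a constrained Poisson mean vector under unweighted quadratic loss. On the nonnegative part of a centered, axis-parallel ellipsoid, the affine minimax risk $\rho_A$ exceeds the minimax risk by at most $\Lambda\rho_A^{2/3}+O(\rho_A^{1/2})$, uniformly in the ellipsoid, and the constant $\Lambda=3.711\ldots$ is best possible. For compact sets that are rectangularly convex at 0 and quadratically convex, the known bound 4 on the ratio of linear minimax risk to minimax risk cannot be lowered by using affine estimators, or even polynomial estimators of degree $o(n)$ in dimension $n$. If quadratic convexity is weakened to convexity, the worst ratio has exact order $n^{1/3}$. Over $\ell_p$-bodies anchored at the origin the ratio is unbounded precisely when $1<p<2$. In particular, a conjecture of MacGibbon on $\ell_1$-bodies fails for such bodies, although it holds for their translates.

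*Keywords and phrases:* Constrained Poisson means, Ibragimov–Hasminskii constant, Pinsker's theorem, quadratic convexity, polynomial estimators.

*AMS subject classifications:* Primary 62C20; secondary 62F10, 62F12.

## 1. Introduction

This work starts from the questions about quadratic loss left open by MacGibbon [12]. They concern the price of restricting attention to linear rules when a Poisson mean vector is known to lie in a given set.

For a Gaussian mean this price is well understood. Pinsker [14] showed that it is asymptotically negligible on ellipsoids, and the remainder has been studied by Belitser and Levit [2] and Allard [1]. Donoho, Liu and MacGibbon [5] bounded the ratio of linear minimax risk to minimax risk by 1.25 on compact, orthosymmetric, convex and quadratically convex sets. They also showed that it is unbounded on $\ell_1$-bodies. Near-optimality results for indirect observations are given in [8].

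For Poisson means under the information-normalized loss $\sum_i(\delta_i-\theta_i)^2/\theta_i$, Johnstone and MacGibbon [7] obtained the bound 1.251 on compact convex sets that are rectangularly convex at 0. An analogue of Pinsker's theorem for this loss is the main subject of [12].

Less is known under unweighted quadratic loss. Work on Poisson thresholding and inverse problems, such as [11, 16], concerns rates of convergence. The closest results to ours are those of MacGibbon, Gourdin, Jaumard and Kempthorne [13], which we quote from the account in [12]. On intervals and hyperrectangles anchored at 0, the largest ratio, called the Ibragimov–Hasminskii constant, was found numerically to be 4 for linear estimators and about 1.56 for affine ones. The constant 4 was then extended to quadratically convex sets. In [12] the analogue of Pinsker's theorem for this loss is left unresolved, and Remark 3.1 there conjectures that linear estimators can be arbitrarily inefficient on $\ell_1$-bodies.

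Our aim is to find out how far these results can be improved. In Section 2 we prove a Pinsker theorem for affine estimators, with the best possible leading term in a remainder that is uniform over ellipsoids. This result and the constant 1.56 suggest that the factor 4 merely reflects the absence of an intercept. Section 3 shows otherwise: on quadratically convex sets it persists for polynomial estimators of degree $o(n)$. In Section 4 we find the exact order of the worst ratio when quadratic convexity is weakened, and we settle the conjecture.

Throughout, $X_1,\dots,X_n$ are independent Poisson variables with means $\theta_i$, and $R(\delta,\theta)=E_\theta\|\delta(X)-\theta\|^2$. The parameter set $\Theta\subset\mathbb R_+^n$ is compact and different from $\{0\}$. We write $\rho(\Theta)$ for the minimax risk and use three restricted versions of it:

- $\rho_L$, for the rules $(c_iX_i)_i$;
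- $\rho_A$, for the rules $CX+d$, with $C$ an arbitrary matrix;
- $\rho_{(k)}$, for rules whose components are polynomials in $X$ of total degree at most $k$, where $k\ge1$.

Thus $\rho\le\rho_{(k)}\le\rho_A\le\rho_L$. A set is *rectangularly convex at 0*, or *solid* for short, if it contains $\prod_i[0,\theta_i]$ whenever it contains $\theta$. It is *$p$-convex* if $\{(\theta_i^p)_i:\theta\in\Theta\}$ is convex. Quadratic convexity is the case $p=2$. The $\ell_p$-body with weights $a_i>0$ is
$$
\Theta_p(a)=\Big\{\theta\ge0:\ \sum_i(a_i\theta_i)^p\le1\Big\}.
$$

## 2. An analogue of Pinsker's result under quadratic loss

We first describe the estimators. Consider the ellipsoid $\Theta=\Theta_2(a)$. For $\lambda>0$ put
$$
b_i=\min(1,\lambda a_i),\qquad c_i=1-b_i,\qquad d_i=\frac{c_i^2}{2b_i},\qquad \delta_i^\lambda(X)=c_iX_i+d_i .
$$
The slopes are those of Pinsker. The intercepts cancel the term linear in $\theta_i$ in the risk $c_i^2\theta_i+(d_i-b_i\theta_i)^2$, so that
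$$
R(\delta^\lambda,\theta)=Q(\theta)+D,\qquad Q(\theta)=\sum_ib_i^2\theta_i^2,\quad D=\sum_id_i^2. \tag{2.1}
$$
On $\Theta$ this is at most
$$
S(\lambda)=\lambda^2+D=\lambda^2+\sum_i\frac{(1-\lambda a_i)_+^4}{4\lambda^2a_i^2}.
$$
Let $S_*=\inf_\lambda S(\lambda)$. Let $-\zeta=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and put $\Lambda=4^{1/3}\zeta$.

**Theorem 2.1.** *There is an absolute constant $C$ such that, for every ellipsoid $\Theta_2(a)$, either finite dimensional or with $a_i\to\infty$,*
$$
S_*-\Lambda S_*^{2/3}-CS_*^{1/2}\le\rho\le\rho_A\le S_* \tag{2.2}
$$
*and*
$$
\rho_A-\rho\le\Lambda\rho_A^{2/3}+C\rho_A^{1/2}. \tag{2.3}
$$
*In particular, $\rho_A/\rho\to1$ along any sequence of such ellipsoids with $\rho_A\to\infty$. Neither the exponent $2/3$ nor the constant $\Lambda$ can be lowered: for $\Theta=[0,m]$ and $m\to\infty$,*
$$
\rho_A-\rho=(\Lambda+o(1))\rho_A^{2/3}. \tag{2.4}
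$$

*Proof.* We take a product of gamma priors for which $\delta^\lambda$ is Bayes, and confine it to $\Theta$ by multiplying by a squared Airy function. Squared eigenfunctions were used as priors by Bickel [3] and Levit [10], whose method also underlies Step 5. Uniformity in the ellipsoid comes from the choice of $\lambda$ in Step 2. In Steps 1–4, $C$ denotes absolute constants.

*Step 1: the prior.* Under a reference law $P_\lambda$, with expectation $E$, let the $\theta_i$ be independent gamma variables with shape $\alpha_i=c_i/(2b_i)$ and scale $c_i/b_i$. Set $\theta_i=0$ if $c_i=0$. Only finitely many coordinates are nonzero, locally uniformly in $\lambda$. For these coordinates the posterior is gamma with shape $\alpha_i+X_i$ and scale $c_i$, so its mean is $\delta_i^\lambda$.

The variable $U_i=b_i\theta_i$ has shape $\alpha_i$, scale $c_i$ and mean $d_i$. Almost surely,
$$
Q=\sum_iU_i^2=\lambda^2\sum_ia_i^2\theta_i^2,
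$$
so $\theta\in\Theta$ exactly when $Q\le\lambda^2$.

Let $\phi(z)=\mathrm{Ai}(z-\zeta)$ for $z>0$, and set $\phi=\phi'=0$ for $z\le0$. For $z>0$ we have $\phi>0$ and $\phi''=(z-\zeta)\phi$. Hence
$$
z\phi^2+\phi'^2=\zeta\phi^2+\tfrac12(\phi^2)''\qquad(z\ne0). \tag{2.5}
$$
On $(0,\infty)$ the function $\phi\phi''-\phi'^2$ has derivative $\phi^2$ and tends to 0 at infinity, so it is negative. Therefore $\phi$ is log-concave, with a unique maximum at some $z_0>0$.

Write $S=S(\lambda)$, $w=(4S^2)^{1/3}$ and $Z=(\lambda^2-Q)/w$. The prior, which is supported on $\Theta$, will be
$$
d\pi=\frac{\phi^2(Z)}{E\phi^2(Z)}\,dP_\lambda .
$$

*Step 2: the choice of $\lambda$.* Put $g_\lambda(u)=E\phi^2(u-Q/w)$ and $u_\lambda=\lambda^2/w$. We claim that, for some $\lambda$, the point $u_\lambda$ is a global maximizer of $g_\lambda$. We use three published facts.

- The square of a gamma variable is a generalized gamma convolution, and is therefore self-decomposable [4].
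- Every self-decomposable law on the line is unimodal [17].
- The convolution of a unimodal law with a log-concave density is unimodal [6].

Self-decomposability is preserved by scaling and by independent sums. It follows that $g_\lambda$ is unimodal, so its maximizers form a compact interval $I_\lambda$.

The law of $Q/w$ is weakly continuous in $\lambda$, and $\phi^2$ is bounded, Lipschitz and vanishes at infinity. Hence $\lambda\mapsto g_\lambda$ is continuous into $C_0(\mathbb R)$ with the supremum norm. If $\lambda_j\to\lambda>0$, maximizers of $g_{\lambda_j}$ therefore stay bounded, and their limit points maximize $g_\lambda$. Consequently the sets
$$
\{\lambda:\min I_\lambda\le u_\lambda\},\qquad\{\lambda:\max I_\lambda\ge u_\lambda\}
$$
are closed in $(0,\infty)$, and they cover it.

The first set contains all large $\lambda$, because then $Q=0$, $I_\lambda=\{z_0\}$ and $u_\lambda=(\lambda^2/4)^{1/3}$. The second contains all small $\lambda$, because $u_\lambda\le(\lambda^2/4)^{1/3}$ and $g_\lambda$ is nondecreasing on $(-\infty,z_0]$. By connectedness the two sets meet, which proves the claim.

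Fix such a $\lambda$. The variable $Q$ is either atomless or zero, so $P_\lambda(Z=0)=0$. Since $(\phi^2)'$ is Lipschitz, we may differentiate twice under the expectation to obtain
$$
E(\phi^2)''(Z)=g_\lambda''(u_\lambda)\le0. \tag{2.6}
$$

*Step 3: the Bayes risk.* A gamma variable $T$ with shape $k$ and scale $c$ satisfies $E[(T-ck)\psi(T)]=cE[T\psi'(T)]$ for compactly supported $C^1$ functions $\psi$. Apply this to each coordinate of the reference posterior, with $\psi=\phi^2(Z)$. The Bayes rule $\delta^\pi$ then satisfies
$$
\delta_i^\pi-\delta_i^\lambda=-\frac{4c_i}{w}\,E_\pi\Big[U_i^2\,\frac{\phi'(Z)}{\phi(Z)}\ \Big|\ X\Big].
$$
By (2.1), the average risk of $\delta^\lambda$ under $\pi$ is $S-wE_\pi Z$. It exceeds the Bayes risk by $E_\pi\|\delta^\pi-\delta^\lambda\|^2$. Jensen's inequality and $c_i\le1$ give
$$
\rho\ge S-\frac{w\,E[Z\phi^2(Z)]+16w^{-2}E\big[\|U\|_4^4\,\phi'(Z)^2\big]}{E\phi^2(Z)}. \tag{2.7}
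$$

Let $Y=\sum_i(U_i-d_i)^4$. Since $\min(\lambda^2,D)\le S/2$, on the event $Z>0$ we have
$$
\|U\|_4\le\min\big(\lambda,\sqrt D+Y^{1/4}\big)\le\sqrt{S/2}+Y^{1/4}.
$$
Put $V=(\sqrt{S/2}+Y^{1/4})^4-S^2/4$, and note that $16w^{-2}\cdot S^2/4=w$. As $\phi'$ is bounded, (2.5)–(2.7) yield
$$
\rho\ge S-\zeta w-\frac{C\,EV}{w^2\,E\phi^2(Z)}. \tag{2.8}
$$

*Step 4: the error term.* Suppose $S\ge1$. The moments of the gamma law and the inequalities $c_i\le1$, $c_i^2\le2d_i$ give
$$
EY=\sum_i(3c_i^2d_i^2+6c_i^3d_i)\le15S,
$$
$$
\operatorname{Var}Q=\sum_i(4c_id_i^3+10c_i^2d_i^2+6c_i^3d_i)\le26S^{3/2}.
$$
Expanding $V$ and using the first bound shows that $EV\le CS^{7/4}$. By the second bound and Chebyshev's inequality, $Q/w$ falls in some interval of length one with probability at least $C^{-1}S^{-1/12}$. Now $\phi$ is bounded away from zero on $[1,2]$, and $u_\lambda$ maximizes $g_\lambda$. Hence $E\phi^2(Z)\ge C^{-1}S^{-1/12}$.

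Since $\frac74-\frac43+\frac1{12}=\frac12$, inequality (2.8) becomes
$$
\rho\ge F(S),\qquad F(x)=x-\Lambda x^{2/3}-Cx^{1/2}.
$$
This is also true for $S<1$, where $F(S)<0$. The function $F(x)/x$ is increasing, so $\max(F,0)$ is nondecreasing. As $\rho_A\le S_*\le S$, both (2.2) and (2.3) follow.

*Step 5: sharpness.* It is known that $\rho_A([0,m])=(\sqrt{m+1}-1)^2=m-O(m^{1/2})$ [12, 13]. In view of (2.3), it suffices to show that for each $\Lambda'<\Lambda$,
$$
\rho([0,m])\le m-\Lambda'm^{2/3}+O(m^{1/2}). \tag{2.9}
$$

Choose $\Lambda''\in(\Lambda',\Lambda)$. The function $f(z)=\mathrm{Ai}(4^{-1/3}(z-\Lambda''))$ is positive on $[0,\infty)$. There $\eta_0=-2f'/f$ satisfies $\eta_0^2-2\eta_0'=z-\Lambda''$, and $\eta_0(z)=O(\sqrt z)$ as $z\to\infty$.

Let $\chi$ be a smooth function with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Put $\eta(z)=\chi(z/T)\eta_0(z)$. For a sufficiently large fixed $T$,
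$$
\eta^2-2\eta'\le\chi(z/T)(z-\Lambda'')+O(T^{-1/2})\le z-\Lambda'\qquad(z\ge0).
$$
Extend $\eta$ to a smooth compactly supported function on $\mathbb R$. Consider $\delta(X)=X+h(X)$, where $h(x)=m^{1/3}\eta((m-x)/m^{2/3})$. The Poisson identity $E_\theta[Xh(X)]=\theta E_\theta h(X+1)$ gives
$$
R(\delta,\theta)=\theta+2\theta E_\theta[h(X+1)-h(X)]+E_\theta h(X)^2 .
$$
Write $\theta=m-zm^{2/3}$. We have $E_\theta|X-\theta|\le m^{1/2}$, and the functions $\eta,\eta',\eta''$ and $z\eta'(z)$ are bounded. Therefore, uniformly for $\theta\in[0,m]$,
$$
R(\delta,\theta)=m+m^{2/3}\{\eta(z)^2-2\eta'(z)-z\}+O(m^{1/2}).
$$
This proves (2.9). □

**Remark 2.1.** The intercepts of $\delta^\lambda$ cannot be dropped. On the ball $\|\theta\|^2\le n$, the point $(1,\dots,1)$ shows that $\rho_L\ge n/2$, whereas $S(\sqrt n/2)=5n/16$.

## 3. The Ibragimov–Hasminskii constant for quadratically convex sets

We begin by recalling why the ratio is at most 4. Let
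$$
J(\Theta)=\max_{\theta\in\Theta}\sum_i\frac{\theta_i^2}{1+\theta_i}.
$$
For a solid set, this is the linear minimax risk of the hardest rectangular subproblem. The one dimensional inequality behind the constant 4 is reported in [12] as a numerical finding, so we include an analytic proof.

**Lemma 3.1.** *If $\Theta$ is solid, then $\rho(\Theta)\ge J(\Theta)/4$.*

*Proof.* Bayes risks add under product priors. It therefore suffices to find a prior on $[0,m]$ with Bayes risk at least $m^2/\{4(1+m)\}$.

Put $u=1-(1+m)^{-1/2}$, and give mass $1/2$ to each of $m$ and $u^2m$. Let $f$ and $g$ be the corresponding Poisson probability functions. By the Cauchy–Schwarz inequality, the Bayes risk satisfies
$$
\frac{m^2(1-u^2)^2}{2}\sum_x\frac{fg}{f+g}\ \ge\ \frac{m^2(1-u^2)^2}{4}\Big(\sum_x\sqrt{fg}\Big)^2=\frac{m^2}{4(1+m)}\,(1+u)^2e^{-m(1-u)^2}.
$$
Finally, $m(1-u)^2=2u-u^2\le2\log(1+u)$. □

Given a prior $\pi$ on $\Theta$, write $m_i=E_\pi\theta_i$ and $s_i=E_\pi\theta_i^2$. The average risk of $(c_iX_i)_i$ is $\sum_i\{c_i^2m_i+(1-c_i)^2s_i\}$. This is convex in $c\in[0,1]^n$ and linear in $\pi$, so the minimax theorem gives
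$$
\rho_L(\Theta)=\max_\pi\sum_i\frac{m_is_i}{m_i+s_i}, \tag{3.1}
$$
with $0/0=0$. If $\Theta$ is quadratically convex, then $(\sqrt{s_i})_i\in\Theta$. Since $m_i\le\sqrt{s_i}$, we recover the identity $\rho_L=J$ of [13]. Thus, for solid quadratically convex sets,
$$
\rho_{(k)}\le\rho_A\le\rho_L\le4\rho. \tag{3.2}
$$

For intervals, the value 4 arises as the length tends to zero, and in that limit an intercept removes the inefficiency. The next result shows that no such repair is possible for the whole class.

**Theorem 3.1.** *For every $\epsilon>0$ there is a $\kappa>0$ with the following property. For all sufficiently large $n$ there is a compact, convex, solid and quadratically convex set $\Theta\subset\mathbb R_+^n$ such that*
$$
\rho(\Theta)\ge\kappa n\qquad\text{and}\qquad\rho_{(\lfloor\kappa n\rfloor)}(\Theta)\ge(4-\epsilon)\rho(\Theta).
$$
*Hence the Ibragimov–Hasminskii constant of this class of sets is exactly 4 for affine estimators, and also for polynomial estimators of any degree $1\le k_n=o(n)$.*

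*Proof.* We construct a family of rectangles that is small enough for a nonlinear rule to search, but has the same low-order moments as a much larger family. Fix $b,s\in(0,1]$ and integers $q\ge2$, $t\ge1$, and let $k=\lfloor\kappa n\rfloor$. Suppose first that $n=Nq$. Square roots and inequalities of vectors are taken coordinatewise.

*The set.* Divide the coordinates into $N$ blocks of length $q$. Let $\mathcal Z$ consist of the zero–one vectors with exactly one 1 in each block. Under the uniform prior on $b\mathcal Z$, the blocks are independent. A positive count reveals the active coordinate of its block. With probability $e^{-b}$ the block has no count, and its posterior remains uniform. The Bayes risk is therefore $Nb^2e^{-b}(1-1/q)$.

There are $K=\binom{n+2k}{2k}$ monomials of degree at most $2k$, including the constant. By Carathéodory's theorem, some prior supported on a set $b\mathcal Z_0$, with $\mathcal Z_0\subset\mathcal Z$ and $|\mathcal Z_0|\le K$, has the same moments up to degree $2k$ as the uniform prior. This reduction is familiar from the construction of small sample spaces [9]. Define
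$$
\Theta=\{\theta:\ 0\le\theta\le b\sqrt x\ \text{ for some }x\in\operatorname{conv}\mathcal Z_0\}.
$$
This set is compact, solid and quadratically convex. It is convex because the square root is concave. Lemma 3.1 gives $\rho(\Theta)\ge Nb^2/8$.

*Polynomial rules.* The risk of a polynomial rule of degree at most $k$ is a polynomial in $\theta$ of degree at most $2k$. Its averages under the two priors are therefore equal, and so
$$
\rho_{(k)}(\Theta)\ge Nb^2e^{-b}(1-1/q). \tag{3.3}
$$

*A nonlinear rule.* Let $\mathcal C$ be the set of vectors $\frac b2\sqrt y$, where $y$ is an average of $t$ elements of $\mathcal Z_0$, with repetitions allowed. Then $|\mathcal C|\le K^t$, and every element of $\mathcal C$ has squared norm $Nb^2/4$.

Fix $\theta\in\Theta$, with $\theta\le b\sqrt x$ as above. Following Maurey's empirical method [15], let $y$ be the average of $t$ independent random elements of $\mathcal Z_0$ with mean $x$. If $x_i>0$, then
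$$
E(\sqrt{y_i}-\sqrt{x_i})^2\le E(y_i-x_i)^2/x_i\le1/t,
$$
while $y_i=0$ if $x_i=0$. Also $\|\theta-\frac b2\sqrt x\|\le\frac b2\sqrt N$. Hence some $c^*\in\mathcal C$ satisfies
$$
\|c^*-\theta\|^2\le\frac{Nb^2}4\big(1+\sqrt{q/t}\big)^2.
$$

Let $\hat c$ maximize $\langle c,X\rangle$ over $\mathcal C$. As the elements of $\mathcal C$ have equal norms,
$$
\|\hat c-\theta\|^2-\|c^*-\theta\|^2=2\langle c^*-\hat c,\theta\rangle\le2\langle\hat c-c^*,X-\theta\rangle .
$$
For each $c\in\mathcal C$,
$$
\log E_\theta e^{s\langle c,X-\theta\rangle}=\sum_i\theta_i(e^{sc_i}-1-sc_i)\le s^2N.
$$
Jensen's inequality then gives $E_\theta\max_c\langle c,X-\theta\rangle\le sN+s^{-1}t\log K$. Moreover $\log K\le nh(\kappa)$, where $h(\kappa)=2\kappa\log\{e(1+1/(2\kappa))\}$ tends to 0 with $\kappa$. Combining these bounds,
$$
\frac{\rho(\Theta)}N\le\frac{b^2}4\big(1+\sqrt{q/t}\big)^2+2s+\frac{2tq\,h(\kappa)}s. \tag{3.4}
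$$

Now choose, in this order, $b$ small, $q$ large, $t$ large, $s$ small and $\kappa\le b^2/(8q)$ small. Then (3.3) and (3.4) give a ratio of at least $4-\epsilon$. If $q$ does not divide $n$, append fewer than $q$ coordinates equal to zero and halve $\kappa$. The last assertion follows from (3.2). □

**Remark 3.1.** For affine rules the set can be made explicit. Take $q$ prime, index the blocks by $\mathbb F_q^d$, and index the positions within a block by $\mathbb F_q$. Let $\mathcal Z_0$ consist of the indicators of the graphs of the $n$ affine maps $\mathbb F_q^d\to\mathbb F_q$. The values of a random affine map are uniform and pairwise independent, so the first two moments match. The same proof applies as $d\to\infty$.

## 4. Results for $\ell_p$-bodies and other sets that are not quadratically convex

In the Gaussian model, linear rules fail on $\ell_1$-bodies because a single large coordinate can hide among many noisy ones [5]. A Poisson coordinate with mean zero produces no noise. The set must therefore contain a background as well as a spike, and the background contributes to the minimax risk. The following lemma measures both effects. Put
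$$
H=H(\Theta)=\max_{\theta\in\Theta}\sum_i\min(\theta_i,\theta_i^2).
$$
Let $e_i$ denote the unit vectors and $\mathbf 1$ their sum.

**Lemma 4.1.** *(a) If $\Theta$ is solid, then $H/8\le\rho(\Theta)\le2H$.*

*(b) If $n\ge2$, $b,r>0$, and $\Theta$ contains $b\mathbf 1+re_i$ for every $i$, then $\rho_A(\Theta)\ge\frac14\min(nb,r^2)$.*

*Proof.* (a) The lower bound follows from Lemma 3.1 and $H\le2J$. For the upper bound, use $(X_i-1)_+$ in each coordinate. Its risk is $1+\theta_i-(1+2\theta_i)e^{-\theta_i}$. This is at most $2\theta_i^2$, because $e^{-\theta_i}\ge1-\theta_i$, and it is at most $2\theta_i$ when $\theta_i\ge1$.

(b) The uniform prior on these $n$ points has mean $m\mathbf 1$ with $m\ge b$. Its covariance is $vP$, where $v=r^2/n$ and $P$ is the orthogonal projection onto $\mathbf 1^\perp$. In terms of the Frobenius norm, the average risk of $CX+d$ is at least
$$
m\|CP\|_F^2+v\|P-CP\|_F^2\ge\frac{mv}{m+v}(n-1)\ge\frac n4\min(b,v).\qquad\square
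$$

**Theorem 4.1.** *Let $n\ge2$, $1\le p\le2$ and $\sigma=(2-p)/(4-p)$. With suprema taken over compact, solid, $p$-convex subsets of $\mathbb R_+^n$,*
$$
\frac{n^\sigma}{72}\le\sup\frac{\rho_A}\rho\le\sup\frac{\rho_L}\rho\le48\,n^\sigma .
$$
*In particular, for convex solid sets the worst ratio has order $n^{1/3}$.*

*Proof.* For the lower bound, put $r=n^{1/(4-p)}$ and $b=r^2/n\le1$, so that $nb^2=r^p$. The set
$$
\Theta=\Big\{\theta\ge0:\ \sum_i(\theta_i^p-b^p)_+\le(2r)^p\Big\} \tag{4.1}
$$
is compact, solid and $p$-convex, and it contains each $b\mathbf 1+re_i$. Hence $\rho_A\ge r^2/4$.

As a function of $x^p$, the quantity $\min(x,x^2)$ is increasing with Lipschitz constant at most 2. Therefore $H\le nb^2+2(2r)^p\le9r^p$, and $\rho\le18r^p$. The ratio is at least $r^{2-p}/72=n^\sigma/72$.

For the upper bound, let $\Theta$ be any set in the class. If $H<1$, all coordinates are below 1 and the zero estimator has risk at most $H\le8\rho$. Suppose then that $H\ge1$. Put $k=\lfloor H\rfloor+1\le2H$ and
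$$
B=\Big\{i:\max_{\theta\in\Theta}\theta_i\ge k^{1/p}\Big\}.
$$
For $i\in B$, solidity gives $k^{1/p}e_i\in\Theta$. If $B$ had $k$ or more elements, $p$-convexity would put a vector with $k$ coordinates equal to 1 in $\Theta$, contradicting $H<k$. Thus
$$
|B|\le H. \tag{4.2}
$$

Take a maximizing prior in (3.1). Each summand there is at most $\min(m_i,s_i)\le(m_i-1)_++\min(1,s_i)$. Jensen's inequality gives $\sum_i(m_i-1)_+\le H$. Hence
$$
\rho_L\le2H+\sum_{i\notin B}\min(1,s_i). \tag{4.3}
$$
Draw $\theta^{(1)},\dots,\theta^{(k)}$ independently from this prior, and set
$$
y_i=\Big(\frac1k\sum_j(\theta_i^{(j)})^p\Big)^{1/p},\qquad\xi_{ij}=k^{-2/p}(\theta_i^{(j)})^2 .
$$
Then $y\in\Theta$, so $\sum_i\min(1,y_i^2)\le H$. Since $p\le2$, we have $y_i^2\ge\sum_j\xi_{ij}$. For $i\notin B$, the variables $\xi_{i1},\dots,\xi_{ik}$ are independent and lie in $[0,1]$. Consequently
$$
E\min(1,y_i^2)\ge1-E\prod_j(1-\xi_{ij})\ge1-\exp(-k^{1-2/p}s_i)\ge\tfrac12k^{1-2/p}\min(1,s_i).
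$$
Summing over $i\notin B$ and using (4.3), we obtain
$$
\rho_L\le2H+2k^{2/p-1}H\le6H^{2/p}.
$$

On the other hand, the estimator $X$ has risk $\sum_i\theta_i\le H+\sqrt{nH}$. Use the first bound when $H\le n^{p/(4-p)}$ and the second otherwise. In both cases $\rho_L\le6n^\sigma H\le48n^\sigma\rho$. □

We now turn to $\ell_p$-bodies, in which the spike and the background must satisfy a single constraint.

**Theorem 4.2.** *(a) Let $0<p\le1$ and $M=\sup_ia_i^{-1}<\infty$. In finite or infinite dimension,*
$$
\rho_L(\Theta_p(a))=\frac{M^2}{1+M}\le4\rho(\Theta_p(a)).
$$

*(b) Let $1<p<2$, $n\ge2$ and $\gamma=(p-1)(2-p)/p$. With suprema taken over the $\ell_p$-bodies in $\mathbb R_+^n$,*
$$
\frac{n^\gamma}{32}\le\sup\frac{\rho_A}\rho\le\sup\frac{\rho_L}\rho\le32\,n^\gamma .
$$

*Consequently the ratio is unbounded over the finite dimensional $\ell_p$-bodies if and only if $1<p<2$.*

*Proof.* (a) Every $\theta\in\Theta_p(a)$ satisfies $\sum_i\theta_i\le M$, and hence $\sum_i\theta_i^2\le M^2$. For $c=M/(1+M)$, the risk of $cX$ is thus at most $c^2M+(1-c)^2M^2=M^2/(1+M)$.

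The body contains coordinate segments $[0,m]e_i$ with $m$ arbitrarily close to $M$. On such a segment the linear minimax risk is $m^2/(1+m)$. By Lemma 3.1 the minimax risk is at least a quarter of this, and (a) follows.

(b) Put $r=n^{1-1/p}$ and $b=r^2/n$, so that $\|b\mathbf 1\|_p=r$. The body $\{\theta\ge0:\|\theta\|_p\le2r\}$ contains each $b\mathbf 1+re_i$. Since $\min(x,x^2)\le x^p$, Lemma 4.1 gives $\rho_A\ge r^2/4$ and $\rho\le8r^p$. This proves the lower bound.

For the upper bound we may again assume $H\ge1$, and we define $k$ and $B$ as before. Estimate the coordinates in $B$ by $X_i$. By (4.2), their total risk is at most $|B|+H\le2H$.

The remaining coordinates satisfy $\sum_{i\notin B}\theta_i^p\le k$. Estimating them all by 0 costs at most $k^{2/p}$, and estimating them all by $X_i$ costs at most $k^{1/p}n^{1-1/p}$. The smaller of these bounds is at most
$$
(k^{2/p})^{p-1}(k^{1/p}n^{1-1/p})^{2-p}=kn^\gamma .
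$$
Thus $\rho_L\le4Hn^\gamma\le32n^\gamma\rho$.

For $p\ge2$ the bodies are quadratically convex, and (3.2) gives the final assertion. □

**Remark 4.1.** The conjecture in Remark 3.1 of [12] refers to "$\ell_1$-cubes", by analogy with the $\ell_1$-bodies of [5]. For bodies anchored at the origin, Theorem 4.2(a) disproves it. It becomes true if translates are allowed. Indeed, the set
$$
n^{-1/3}\mathbf 1+\Big\{u\ge0:\ \sum_iu_i\le n^{1/3}\Big\}
$$
lies inside (4.1) with $p=1$ and contains the points used in Lemma 4.1(b). Its ratio $\rho_A/\rho$ is therefore at least $n^{1/3}/72$.

The same remark in [12] predicts that the sets on which linear rules are nearly minimax depend on the loss. Theorem 4.2(b) confirms this, since for $1<p<2$ the ratio under information-normalized loss is at most 1.251 [7].

## 5. Conclusion

Under quadratic loss, the efficiency of affine estimators of a Poisson vector has three different limits on three nested classes of compact solid sets. On ellipsoids, the worst ratio to the minimax risk is $1+(\Lambda+o(1))\rho_A^{-1/3}$ as $\rho_A\to\infty$. On quadratically convex sets its supremum is 4, even among sets of arbitrarily large risk. On convex sets in dimension $n$ it has order $n^{1/3}$, although the nonlinear rule $((X_i-1)_+)_i$ stays within a factor 16 of minimax on every compact solid set.

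We have not determined the sharp constants in Theorems 4.1 and 4.2(b). It would also be of interest to find the affine Ibragimov–Hasminskii constant of the $p$-convex solid sets for $2<p<\infty$, which lies between the constant for hyperrectangles and 4.
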